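# The sharp complexity exponent of shape descent for planar active contours

Claude

*Autonomous unpublished manuscript*

**Abstract:** Descent methods for the active contour functional are studied for a single Jordan curve in a bounded planar domain. The edge detector is of class $C^m$, $m\ge2$, and bounded away from zero. It is shown that every method with sufficient decrease reduces the $H^{-1}$-norm of the shape gradient to $\varepsilon$ within $O(\varepsilon^{-p})$ iterations, for each $p>(2m+1)/(2m-1)$. For $m=2$ the threshold is $5/3$, in place of the classical exponent $2$. The threshold is sharp. For balloon parameter $-1$, each smaller $p$ and each small $\varepsilon$, an edge detector is constructed on which every method from a class of continuous, monotone, gradient-type methods needs $\varepsilon^{-p}$ iterations from some initial circle.

**Keywords:** active contours, descent algorithm, iteration complexity, Radon transform, Sard's theorem, shape optimization.

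## 1. Introduction

Edge detector based image segmentation leads to the problem

$$\text{minimize}\quad J(\Gamma)=\int_\Gamma g\,dS+\nu\int_\Omega g\,dx; \tag{1}$$

see Hintermüller and Ring (2003). Here $g>0$ is the edge detector and $\nu\in\mathbf R$ is the balloon parameter. Throughout, $\Gamma=\partial\Omega$ is a *contour*, that is, a single planar Jordan curve of class $C^2$. With the outward normal $n$ and the curvature $\kappa$, the shape gradient and its norm are

$$j(\Gamma)=\frac{\partial g}{\partial n}+g(\kappa+\nu),\qquad \sigma(\Gamma)=\sup\Big\{\int_\Gamma jF\,dS:\|F\|_{H^1(\Gamma)}\le1\Big\}. \tag{2}$$

Hintermüller (2005) introduced shape gradient-related descent methods with an Armijo line search, using (1) as a model problem. For normal velocities in $H^1(\Gamma)$, his convergence theorem (Theorem 3.1, with (17) and (22) there) rests on the inequality

$$J(\Gamma_{k+1})\le J(\Gamma_k)-\Lambda^{-1}\sigma(\Gamma_k)^2 \tag{3}$$

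with a fixed constant $\Lambda$. By summation, at most $O(\varepsilon^{-2})$ iterates satisfy $\sigma(\Gamma_k)>\varepsilon$. We determine how far this exponent can be lowered. For $g\in C^m$, $m\ge2$, bounded away from zero, the answer is

$$p_m=\frac{2m+1}{2m-1}.$$

- For every $p>p_m$, a sequence of contours in a bounded domain which satisfies (3) has $O(\varepsilon^{-p})$ terms with $\sigma>\varepsilon$ (Theorem 3.1).
- Let $\nu=-1$ and $p<p_m$. For every small $\varepsilon$ there is a $g$, close to $1$ in $C^m$, on which every *regular* descent method needs $\varepsilon^{-p}$ iterations from some initial circle (Theorem 6.1). Regular methods depend continuously on the contour and take monotone steps controlled by the gradient, with a fixed constant. They include Sobolev gradient descent with a small fixed step.

For general nonconvex functions the exponent $2$ is sharp; see Cartis, Gould and Toint (2010) and Carmon et al. (2020). According to the preprint arXiv:2612.42959, it is optimal up to logarithms in every fixed dimension from six on. In shape optimization, Schmidt and Schulz (2022) observe that Hintermüller's theorem does not quantify the speed of convergence, and Deckelnick, Herbert and Hinze (2026) prove that the shape derivative tends to zero along a $W^{1,\infty}$-steepest descent method. We know of no earlier worst-case exponent below $2$, and of no earlier lower bound, for (1).

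The value $p_m=1+1/(m-\frac12)$ has the following origin. Almost stationary contours correspond to almost fixed points of a planar return map of class $C^{m-1}$. Their energies can be counted by the polynomial approximation method of Yomdin (1983). By itself this gives the exponent $1+1/(m-1)$, and hence no gain for $m=2$. However, the return map involves $g$ only through integrals along curves, and we show that it has almost half a derivative more in the $L^2$ sense. Such a gain is classical for the Radon transform (Natterer, 1986) and for velocity averages (Golse et al., 1988). Our proof is an overlap argument in the spirit of Córdoba (1977), which tolerates merely Lipschitz families of curves.

For the lower bound we use a valley modelled on the arc of Whitney (1935). It has to be produced by an edge detector which is half a derivative *less* regular than the valley, and no worse, in the supremum norm. As in the perturbation theory of closed geodesics (Guillemin, 1976), the linearized problem is the inversion of a Radon transform. We solve the nonlinear problem scale by scale, with random signs to prevent focusing.

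Section 2 contains a regularization lemma, and Section 3 proves the upper bound. Section 4 reduces regular methods to descent paths in the plane. The edge detector is constructed in Section 5, and the lower bound follows in Section 6.

## 2. Almost stationary contours

We write $e(t)=(\cos t,\sin t)$, fix $\Lambda\ge8$, and put

$$\mathcal G_m=\{g\in C^m(\mathbf R^2):\|g\|_{C^m}\le\Lambda,\ g\ge1/\Lambda\}.$$

Contours are positively oriented. The area term in (1) equals $\nu\oint G\,dx_2$, where $\partial_1G=g$. This extends $J$ to closed immersed $C^{1,1}$ curves, and the first variation is still given by $j$. The letters $c,C$ denote positive constants which may change from line to line.

**Lemma 2.1** *Let $g\in\mathcal G_2$, and let $x:\mathbf R/\ell\mathbf Z\to\mathbf R^2$ parameterize a contour $\Gamma$ by arc length, with $\ell\le\ell_0$. If $\sigma=\sigma(\Gamma)$ is sufficiently small, then $\ell\ge c$, and there is a closed $C^{1,1}$ curve $\tilde\Gamma$ of turning number one, parameterized by $\tilde x:\mathbf R/\ell\mathbf Z\to\mathbf R^2$, such that*

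$$|\tilde x-x|+\big||\tilde x'|-1\big|+|j(\tilde\Gamma)|\le C\sigma\ \text{ a.e.},\qquad|J(\tilde\Gamma)-J(\Gamma)|\le C\sigma^2. \tag{4}$$

*The constants and the smallness condition depend only on $\Lambda,\nu,\ell_0$.*

*Proof.* Write $x'=e(\theta)$. Then $j/g=\theta'-\mathcal K(x,\theta)$, where

$$\mathcal K(x,\theta)=-\nu-(\sin\theta,-\cos\theta)\cdot\nabla\log g(x)$$

is bounded and Lipschitz. The periodic solution of $u-u''=j/g$ satisfies $\|u\|_{H^1}\le C\sigma$. Integration gives $2\pi\le C\ell+C\sigma\sqrt\ell$, so $\ell\ge c$.

With $\hat\theta=\theta+u'$, the pair $(x,\hat\theta)$ solves the system $x'=e(\hat\theta)$, $\hat\theta'=\mathcal K(x,\hat\theta)$ up to a residual $O(|u|+|u'|)$. By Gronwall's lemma, the exact solution $(\bar x,\bar\theta)$ with the same initial value stays within $C\sigma$ of $(x,\hat\theta)$ on $[0,\ell]$. Its increment over $[0,\ell]$ is therefore $(0,2\pi)+O(\sigma)$.

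Adding to $\bar x$ a quadratic polynomial with coefficients $O(\sigma)$, we obtain a closed $C^{1,1}$ curve $\tilde x$ of turning number one. Since $j=0$ along $\bar x$, the first estimate in (4) follows. Moreover $\|x-\tilde x\|_{H^1}\le C\sigma$. Taylor expansion of $g(x)|x'|+\nu G(x)x_2'$ at $\tilde x$ now yields

$$J(\Gamma)-J(\tilde\Gamma)=\int_{\tilde\Gamma}j\,n\cdot(x-\tilde x)\,dS+O(\|x-\tilde x\|_{H^1}^2)=O(\sigma^2).\qquad\blacksquare$$

## 3. The upper bound

### 3.1. Smoothing by the return map

Let $\Phi:[0,1]\times\mathbf R^2\to\mathbf R$ be bounded and Lipschitz. For $a\in\mathbf R^2$ let $y_a$ solve $y''=\Phi(t,y,y')$ with $(y,y')(0)=a$. Let $S\subset\mathbf R^2$ be a square.

**Lemma 3.1** *Let $q(t,y)$ be continuous with $|q|\le1$. Let $b(t,a)$ be measurable, with $|b|\le1$ and Lipschitz constant at most $1$ in $t$. Then, for $0<|h|\le1/2$,*

$$\int_S\Big|\int_0^1b(t,a)\big[q(t,y_{a+h}(t))-q(t,y_a(t))\big]dt\Big|^2da\le C|h|\log\frac1{|h|}, \tag{5}$$

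*where $C$ depends only on $S$ and the bounds for $\Phi$.*

*Proof.* The maps $a\mapsto(y_a(t),y_a'(t))$ are uniformly bi-Lipschitz. Hence $\xi=y_a-y_{\bar a}$ satisfies, with $\lambda=|a-\bar a|$,

$$|\xi|+|\xi'|\ge c\lambda,\qquad\|\xi\|_{C^2}\le C\lambda. \tag{6}$$

Let $\varrho_0$ be an even nonnegative mollifier of width $\iota\ll|h|$, and let $\varrho=\varrho_0*\varrho_0$. Every $\xi$ with (6) satisfies

$$\int_0^1\varrho(\xi(t))\,dt\le C/\lambda. \tag{7}$$

For $\lambda\le C'\iota$ this follows from $\varrho\le C/\iota$. Otherwise $[0,1]$ splits into boundedly many intervals, on each of which $\varrho(\xi)=0$ or $|\xi'|\ge c\lambda$.

We may cut off $q$ so that $\|q\|_{L^2}\le C$. Put

$$\omega_a(t,y)=b(t,a)\big[\varrho_0(y-y_{a+h}(t))-\varrho_0(y-y_a(t))\big].$$

The inner integral in (5) is the limit of $\langle q,\omega_a\rangle_{L^2}$ as $\iota\to0$. By Schur's test it suffices to bound $\int_S|\langle\omega_a,\omega_{a'}\rangle|\,da'$ by the right hand side of (5), uniformly in $a$ and $\iota$. We have $\langle\omega_a,\omega_{a'}\rangle=E(a'+h)-E(a')$, where

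$$E(\bar a)=\int_0^1\beta(t)\big[\varrho(y_{a+h}-y_{\bar a})-\varrho(y_a-y_{\bar a})\big]dt,\qquad\beta=b(\cdot,a)b(\cdot,a').$$

Fix a large constant $C_1$. By (7), $|E(\bar a)|\le C/|a+h-\bar a|+C/|a-\bar a|$. Thus the region $|a-\bar a|\le C_1|h|$ contributes $O(|h|)$.

Now let $\lambda=|a-\bar a|>C_1|h|$. Put $v=y_{a+h}-y_a$ and $\xi_s=y_a-y_{\bar a}+sv$ for $0\le s\le1$. Then $\|v\|_{C^2}\le C|h|$, each $\xi_s$ satisfies (6), and $|\xi_s'|\ge c\lambda$ on the support of $\varrho(\xi_s)$. We have

$$E(\bar a)=\int_0^1\!\!\int_0^1\frac{\beta v}{\xi_s'}\,\frac d{dt}\varrho(\xi_s)\,dt\,ds.$$

Integration by parts and (7) give

$$|E(\bar a)|\le\frac{C|h|}{\lambda^2}+\frac{C|h|}\lambda\int_0^1\big[\varrho(\xi_s(0))+\varrho(\xi_s(1))\big]ds.$$

The first term has integral $O(|h|\log(1/|h|))$. In the boundary term at $t\in\{0,1\}$ we substitute $(Y,Z)=(y_{\bar a}(t),y_{\bar a}'(t))$ and use $\lambda\ge c(|h|+|Z-y_a'(t)|)$. The integral of $\varrho$ with respect to $Y$ is at most one, and the integral with respect to $Z$ gives a logarithm. ■

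**Lemma 3.2** *Assume that*

$$\Phi(t,y,y')=\Phi_0(t,y,y')+\Phi_1(t,y,y')\cdot u(t,y), \tag{8}$$

*where $\Phi_0,\Phi_1$ are smooth with compact support and $\|u\|_{C^{m-1}}<\infty$. Let $m-1<s<m-\frac12$. Then $\Pi(a)=(y_a(1),y_a'(1))$ belongs to $W^{s,2}(S)$, with a bound that depends on $u$ only through $\|u\|_{C^{m-1}}$.*

*Proof.* Write the equation as $z'=\mathcal X(t,z)$ with $z=(y,y')$. The solution $z_a(t)$ has bounded $a$-derivatives up to order $m-1$, and these are Lipschitz in $t$. Let $U_a$ be one of order $m-1$.

By the chain and product rules, $U_a'$ is a sum of products of bounded factors. All factors are Lipschitz in $(t,a)$, except $U_a$ itself and $q(t,y_a)$, where $q=\partial_y^{m-1}u$. Consequently $W=U_{a+h}-U_a$ satisfies $W(0)=0$ and

$$W'=D_z\mathcal X(t,z_{a+h})W+b(t,a)\big[q(t,y_{a+h})-q(t,y_a)\big]+O(|h|),$$

with a matrix $b$ which is bounded and Lipschitz in $t$. The propagator of this linear equation has the same two properties. Duhamel's formula and Lemma 3.1 give

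$$\int_S|U_{a+h}(1)-U_a(1)|^2da\le C|h|\log(1/|h|).$$

Hence the Gagliardo seminorms of $a\mapsto U_a(1)$ of all orders below $1/2$ are bounded. ■

### 3.2. Counting the iterates

We use two published results.

(BS) *If $s>1$, $u\in W^{s,2}(S;\mathbf C)$ and $N\in\mathbf N$, then there are a partition of $S$ into at most $N$ squares and a function $\tilde u$, polynomial of degree less than $s$ on each square, with $\|u-\tilde u\|_\infty\le CN^{-s/2}\|u\|_{W^{s,2}}$* (Birman and Solomyak, 1967).

(SA) *If $u:\mathbf R^2\to\mathbf R^2$ is polynomial and $S'$ is a closed square of side $\rho$, then $\{a\in S':|u(a)|\le1\}$ has at most $C$ components. Any two points of a component can be joined within it by a path of length at most $C\rho$. Here $C$ depends only on the degree* (Yomdin and Comte, 2004, Chapter 4).

**Lemma 3.3** *Let $g\in\mathcal G_m$, let $D$ be bounded, and let $p>p_m$. For all sufficiently small $\varepsilon$, the values $J(\Gamma)$ of the contours $\Gamma\subset D$ with length at most $\ell_0$ and $\sigma(\Gamma)\le\varepsilon$ can be covered by $C\varepsilon^{-p}$ intervals of length $\varepsilon^2$. The constant and the smallness condition are uniform in $g\in\mathcal G_m$.*

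*Proof.* By Lemma 2.1 it suffices to cover the values $J(\tilde\Gamma)$. The curves $t\mapsto\tilde x(\ell t)$ lie in a set of closed immersed curves which is bounded in $C^{1,1}$, compact in $C^1$, and independent of $g$.

Mollify a curve of this set, and take suitably scaled normal coordinates around the result. This gives a smooth local diffeomorphism $\Xi:(\mathbf R/\mathbf Z)\times[-3,3]\to\mathbf R^2$ in which all $C^1$-nearby closed curves take the form $\Xi(t,y(t))$, with $y$ periodic and $|y|,|y'|\le1$. Finitely many such maps suffice, and we fix one.

In these coordinates $J=\int_0^1\mathcal L(t,y,y')\,dt$, where $\mathcal L$ is periodic in $t$ and locally bounded in $C^2$. By (2), the Euler–Lagrange equation $j=0$ reads $y''=\Phi$, with $\Phi$ of the form (8) and $u=(\nabla\log g)\circ\Xi$. We cut off the coefficients outside $|y|,|y'|\le2$.

The function $y$ representing $\tilde\Gamma$ solves this equation up to $O(\varepsilon)$. For $a=(y(0),y'(0))$ it follows that $\|y-y_a\|_{C^1}\le C\varepsilon$. Cover $[-1,1]^2$ by squares $S$ of a small fixed size, and retain those which contain such a point $a$. All solutions starting in a retained square satisfy $|y_a|,|y_a'|<2$. On such a square put $P_a=\mathcal L_{y'}(t,y_a,y_a')$ and

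$$A(a)=\int_0^1\mathcal L(t,y_a,y_a')\,dt+P_a(1)\big(y_a(0)-y_a(1)\big).$$

For the point $a$ belonging to $\tilde\Gamma$, periodicity of $y$ and Taylor expansion at $y_a$ give

$$|\Pi(a)-a|\le C\varepsilon,\qquad J(\tilde\Gamma)=A(a)+O(\varepsilon^2). \tag{9}$$

The first variation formula gives

$$dA=\big(P_a(1)-P_a(0)\big)\,dy_a(0)+\big(y_a(0)-y_a(1)\big)\,dP_a(1).$$

Hence $|\nabla A(a)|\le C|\Pi(a)-a|$ throughout $S$.

Choose $s\in(m-1,m-\frac12)$ with $1+1/s\le p$. By Lemma 3.2 and (BS), $\Pi-\mathrm{id}$ is within $\varepsilon$ of a piecewise polynomial on $N\le C\varepsilon^{-2/s}$ squares, with sides $\rho_i$. By (SA), the points $a$ from (9) in the $i$-th square fall into boundedly many classes. Within a class they are joined by paths of length $C\rho_i$ on which $|\nabla A|\le C\varepsilon$. So $A$ maps each class into an interval of length $C\varepsilon\rho_i$. Since $\sum\rho_i^2=|S|$ and $s>1$, the number of intervals of length $\varepsilon^2$ needed is at most

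$$C\sum_i(1+\rho_i/\varepsilon)\le C\big(N+\sqrt N/\varepsilon\big)\le C\varepsilon^{-1-1/s}.\qquad\blacksquare$$

**Theorem 3.1** *Let $m\ge2$, $g\in\mathcal G_m$, $\nu\in\mathbf R$ and $p>p_m$. Let $\{\Gamma_k\}$ be a finite or infinite sequence of contours in a bounded set $D$ which satisfies $J(\Gamma_0)\le\Lambda$ and (3). Then*

$$\#\{k:\sigma(\Gamma_k)>\varepsilon\}\le C\varepsilon^{-p}\qquad\text{for }0<\varepsilon\le1,$$

*where $C$ depends only on $m,p,\nu,\Lambda$ and $D$.*

*Proof.* The area term in (1) is bounded. Hence the values $J(\Gamma_k)$ and the lengths of the $\Gamma_k$ are bounded. By (3), only boundedly many iterates have $\sigma$ above any fixed threshold.

Again by (3), an interval of length $\varepsilon^2$ contains $J(\Gamma_k)$ for at most $4\Lambda+1$ indices with $\varepsilon/2<\sigma(\Gamma_k)\le\varepsilon$. For small $\varepsilon$, Lemma 3.3 bounds the total number of these indices by $C\varepsilon^{-p}$. Summation over dyadic ranges completes the proof. ■

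## 4. Regular descent methods near unit circles

From now on $\nu=-1$ and $g=1+\eta$, where $\eta\in C_c^\infty(\mathbf R^2)$ and $\mu=\|\eta\|_{C^2}$ is small. For $\eta=0$ every unit circle is stationary. In this section, constants and smallness conditions depend only on $\Lambda$. The Hausdorff distance is denoted by $d_H$.

**Definition 4.1** *Let $\mathcal S$ be a set of contours of length at most $\Lambda$ which contains all circles with radius in $[1-1/\Lambda,1+1/\Lambda]$. A* $\Lambda$-regular descent method *is an iteration $\Gamma_{k+1}=\mathcal M_1\Gamma_k$ with the following properties. The contour $\mathcal M_t\Gamma\in\mathcal S$ is defined for $t\in[0,1]$ and all $\Gamma\in\mathcal S$ with $\sigma(\Gamma)\le1/\Lambda$. It depends continuously on $(\Gamma,t)$ in the $C^2$ topology, $\mathcal M_0\Gamma=\Gamma$, and*

$$J(\mathcal M_t\Gamma)\le J(\Gamma)-\frac t\Lambda\sigma(\Gamma)^2,\qquad d_H(\mathcal M_t\Gamma,\Gamma)+\sigma(\mathcal M_t\Gamma)\le\Lambda\sigma(\Gamma). \tag{10}$$

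The method may depend on $g$ in an arbitrary way.

**Example 4.1** Let $\mathcal S$ consist of the contours with $|\kappa-1|\le1/2$. On this set $j=\kappa-1+O(\mu)$. The following methods are $\Lambda$-regular whenever $\Lambda$ and $1/\mu$ exceed an absolute constant. Primes denote arc length derivatives.

(a) *Sobolev gradient descent* (compare Sundaramoorthi, Yezzi and Mennucci, 2007). Solve $V-V''=-jn$ on $\Gamma$, and put $\mathcal M_t\Gamma=(\mathrm{id}+t\alpha V)(\Gamma)$ with a small absolute constant $\alpha$. Then $\|V\|_{H^1}$ is comparable to $\sigma$, and $\|V\|_{C^2}\le C$. By interpolation, $\|V\|_{C^1}\le C\sqrt\sigma$. The new curvature is

$$\kappa-t\alpha\big(\kappa-1+O(\mu+\sqrt\sigma)\big),$$

so the new curve is convex and belongs to $\mathcal S$. The second derivative of $J$ with respect to the parameterization is bounded on $H^1\times H^1$, which gives (10). The step $\alpha$ passes the Armijo test with constant $1/2$, so this is also the Armijo method with first trial step $\alpha$.

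(b) *Normal Sobolev flow.* Let $\mathcal M_t$ be the evolution with normal velocity $F$, where $F-F''=-j$ on the current contour. Position, tangent angle, line element $\lambda$ and curvature obey

$$\dot x=Fn,\qquad\dot\theta=-F',\qquad\dot\lambda=\kappa F\lambda,\qquad\dot\kappa=-j-(1+\kappa^2)F.$$

This is a locally Lipschitz differential equation in a space of continuous functions. On $\mathcal S$ we have $\dot J=-\sigma^2$ and $|F|\le C\sigma$. Also $|\dot\sigma|\le C\sigma$, because the shape Hessian (formula (11) in Hintermüller, 2005) is bounded on $H^1\times H^1$. For small $\sigma$, the equation for $\kappa$ keeps the curve in $\mathcal S$, and (10) follows.

### 4.1. The reduced function

Let $X\subset W^{1,\infty}$ and $Y\subset W^{1,1}$ consist of the $2\pi$-periodic functions $w$ with $\int_0^{2\pi}we\,dt=0$. For $a\in\mathbf R^2$ and small $w\in X$, consider the curve $\gamma(t)=a+(1+w(t))e(t)$, with interior $\Omega$. For a scalar or tensor valued function $\zeta$ put

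$$P_\zeta(a,w)=\int_\gamma\zeta\,dS-\int_\Omega\zeta\,dx.$$

Thus $J=P_1+P_\eta$. The functional $P_1$ does not depend on $a$, and $\partial_wP_1(0)=0$. Its second derivative at zero is $\int(w'v'-wv)\,dt$, which defines an isomorphism $X\to Y^*$. The term $\partial_wP_\eta\in Y^*$ has size $O(\|\eta\|_{C^1})$, and its derivatives with respect to $(a,w)$ are $O(\mu)$.

The implicit function theorem therefore gives a unique small solution $w_\eta(a)\in X$ of $\partial_wJ=0$, smooth in $a$, with

$$\|w_\eta(a)\|_{C^2}\le C\|\eta\|_{C^1},\qquad\|D_aw_\eta(a)\|_X\le C\mu, \tag{11}$$

$$\|w-w_\eta(a)\|_X\le C\|\partial_wJ(a,w)\|_{Y^*}\quad\text{for all small }w\in X. \tag{12}$$

The first bound in (11) is initially obtained in $X$. It holds in $C^2$ because the Euler–Lagrange equation gives $(g(\gamma)w'/|\gamma'|)'=O(\|\eta\|_{C^1})$. Here the multiplier of the constraint is estimated by testing with $e$.

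Let $\gamma_a$ be the curve belonging to $w_\eta(a)$, and put $f_\eta(a)=J(\gamma_a)$. Differentiation gives

$$\nabla f_\eta=P_{\nabla\eta},\qquad\nabla^2f_\eta=P_{\nabla^2\eta}+\partial_wP_{\nabla\eta}[D_aw_\eta], \tag{13}$$

evaluated at $(a,w_\eta(a))$. In particular $|\nabla^2f_\eta|\le C\mu$.

In $\partial_wP_\zeta[v]$, the only term containing a derivative of $\zeta$ is $\int\nabla\zeta(\gamma)\cdot e\,|\gamma'|v\,dt$. If $\|w\|_{C^2}$ is small, integration by parts therefore yields

$$\|\partial_wP_\zeta(a,w)\|_{Y^*}\le C\|\zeta\|_\infty+C\sup_I\Big|\int_I\nabla\zeta(\gamma(t))\,dt\Big|, \tag{14}$$

where $I$ ranges over the subintervals of $[0,2\pi]$.

Let $E(\Gamma)=(\max_\Gamma x_1,\max_\Gamma x_2)$. By (11), the map $a\mapsto E(\gamma_a)-a$ has Lipschitz constant $O(\mu)$. Hence every contour has a unique *centre* $a(\Gamma)$ with $E(\gamma_{a(\Gamma)})=E(\Gamma)$, and the centre is Lipschitz with respect to $d_H$.

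**Lemma 4.1** *If a contour $\Gamma$ has length at most $\Lambda$ and $\sigma=\sigma(\Gamma)$ is small, then $a=a(\Gamma)$ satisfies*

$$d_H(\Gamma,\gamma_a)+|\nabla f_\eta(a)|\le C\sigma,\qquad|J(\Gamma)-f_\eta(a)|\le C\sigma^2. \tag{15}$$

*Proof.* The curve $\tilde\Gamma$ of Lemma 2.1 has turning number one and curvature $1+O(\sigma+\mu)$. It is thus $C^1$-close to a unit circle, centred at some $a^0$. Its radial function $1+w$ about a nearby point $a'$ satisfies

$$\frac1\pi\int_0^{2\pi}we\,dt=a^0-a'+O(\sigma+\mu+|a'-a^0|^2).$$

By Brouwer's theorem we can choose $a'$ so that $w$ is a small element of $X$.

Since $|j(\tilde\Gamma)|\le C\sigma$, both partial derivatives of $J$ at $(a',w)$ are $O(\sigma)$. By (12), $\|w-w_\eta(a')\|_X\le C\sigma$. Together with (4), this proves (15) with $a'$ in place of $a$. It follows that $|a-a'|\le C\sigma$, and so (15) holds for $a$ as well. ■

### 4.2. An orbit between collapse and inflation

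We call a polygonal path a *$\vartheta$-descent path* for $f$ if each edge, with direction vector $v$, satisfies $\nabla f\cdot v\le-\vartheta|\nabla f||v|$ at all its points. The next proof begins with a shooting argument of Ważewski type.

**Lemma 4.2** *There are $\vartheta\in(0,1)$ and $T\in\mathbf N$, depending only on $\Lambda$, with the following property. Let $\mu$ and $\delta>0$ be small, with $\|\eta\|_{C^1}\le\delta$, and let $a_*\in\mathbf R^2$. Then every $\Lambda$-regular method has an infinite orbit $\{\Gamma_k\}$, starting from a circle, such that $\sigma_k=\sigma(\Gamma_k)$ and $a_k=a(\Gamma_k)$ satisfy the following for some $k_0\le\infty$.*

*(i) $\sum_k\sigma_k^2\le C\delta$, and $|a_k-a_*|\le C\sqrt\delta$ for $k\le k_0$.*

*(ii) If $k_0<\infty$, the polygon through $a_{k_0},a_{k_0+T},a_{k_0+2T},\dots$ is a $\vartheta$-descent path for $f_\eta$. Moreover $|\nabla f_\eta(a_i)|\ge\frac12|\nabla f_\eta(a_k)|$ for $k_0\le k\le i\le k+T$.*

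*Proof.* Start from the circle about $a_*$ with radius $\rho$, where $|\rho-1|\le4\sqrt\delta$. Then $\sigma_0\le C\sqrt\delta$ and

$$J(\Gamma_0)\le\pi-\pi(\rho-1)^2+8\pi\delta.$$

We say that the orbit *exits* at the first $k$ with $J(\Gamma_k)<\pi-10\delta$. It is defined until it exits. Indeed, if $k\ge1$ and $J(\Gamma_k)\ge\pi-10\delta$, then (10) gives $\sigma_{k-1}^2\le C\delta$, and hence $\sigma_k\le C\sqrt\delta<1/\Lambda$.

By the isoperimetric inequality, a contour enclosing area $\pi$ has $J\ge\pi-3\pi\delta>\pi-10\delta$. So the radii of exiting orbits form two disjoint sets, according to whether the area at the exit is above or below $\pi$. Each set contains one endpoint of the interval of radii.

Both sets are relatively open. To see this, let the orbit of $\rho$ exit at $k$. A nearby orbit exits at some $i\le k$ for which the orbit of $\rho$ satisfies $J(\Gamma_i)\le\pi-10\delta$. This inequality persists during the continuous deformation from $\Gamma_i$ to $\Gamma_k$, so the area cannot cross $\pi$ there. Thus the two orbits exit on the same side. By connectedness, some orbit never exits. For this orbit $\sum\sigma_k^2\le C\delta$.

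Put $q_k=|\nabla f_\eta(a_k)|$ and $W_k=J(\Gamma_k)-f_\eta(a_k)$. By (10) and (15), $|a_{k+1}-a_k|+q_k\le C\sigma_k$ and $|W_k|\le C\sigma_k^2$. Young's inequality gives constants $c_1\in(0,1)$ and $H$ with

$$W_{k+1}-W_k\le-\frac{\sigma_k^2}\Lambda+Cq_k\sigma_k+C\mu\sigma_k^2\le-c_1\big(|W_k|-Hq_k^2\big)-2c_1\sigma_k^2.$$

Also $|q_{k+1}^2-q_k^2|\le C\mu\sigma_k^2$. For small $\mu$, the quantities $U_k^\pm=W_k\pm Hq_k^2$ therefore satisfy

$$U_{k+1}^\pm\le U_k^\pm-c_1\big(|W_k|-Hq_k^2\big)-c_1\sigma_k^2. \tag{16}$$

If $U_k^+$ were ever negative, it would be nonincreasing from then on. This contradicts $U_k^+\to0$, so $U_k^+\ge0$ for all $k$.

Next, (16) gives $U_{k+1}^-\le(1-c_1)U_k^--c_1\sigma_k^2$. Let $k_0$ be the first index with $U_{k_0}^-\le0$, or $\infty$ if there is none. For $k+1<k_0$ we obtain $\sigma_k^2\le C(1-c_1)^k\delta$. Since $|a_0-a_*|\le C\sqrt\delta$ and every $\sigma_k$ is $O(\sqrt\delta)$, assertion (i) follows.

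For $k\ge k_0$ we have $|W_k|\le Hq_k^2$. Inequality (16) for $U^+$ then gives $\sigma_k\le Cq_k$. If $\mu T$ is small, it follows that $q_k/2\le q_i\le2q_k$ for $k\le i\le k+T$. Consequently

$$|a_{k+T}-a_k|\le CTq_k,\qquad f_\eta(a_{k+T})-f_\eta(a_k)\le(5H-cT)q_k^2.$$

Fix $T\ge10H/c$. On the segment from $a_k$ to $a_{k+T}$, the gradient of $f_\eta$ varies by at most $C\mu Tq_k$. For small $\mu$ this proves (ii). ■

## 5. Construction of the edge detector

### 5.1. A valley that contains copies of itself

A *strip* is a diffeomorphic image of a closed rectangle, with two ends and two sides. We call $(h,S)$ a *$\vartheta$-valley* if $\nabla h\ne0$ on the strip $S$ and, along both sides, $\nabla h/|\nabla h|$ is at distance less than $\vartheta$ from the outer unit normal. This property is stable under small uniform perturbations of $\nabla h$. A $\vartheta$-descent path for $h$ cannot reach a side from within $S$, since its direction there would point strictly inwards.

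Put

$$Q=[-1,1]^2,\qquad B(z)=-z_1+Kz_2^2,\qquad\omega=K^{-3/4},\qquad S_0=\{z\in Q:|z_2|\le\omega\}.$$

**Lemma 5.1** *Let $\vartheta\in(0,1)$, let $M$ be a positive multiple of $8$, and put $N=M^2/64$. There are $K>1$, disjoint squares $Q_i=c_i+M^{-1}Q\subset[-\frac14,\frac14]\times[\frac14,\frac34]$ for $1\le i\le N$, a strip $S\subset Q$, and $\psi\in C_c^\infty((-\frac34,\frac34)\times(-1,1))$ such that:*

*(i) $S$ joins the left and right edges of $Q$ and agrees with $S_0$ for $|z_1|\ge\frac34$. It crosses each $Q_i$ from left to right, and $S\cap Q_i=c_i+M^{-1}S_0$.*

*(ii) $(B+\psi)(c_i+z/M)=\mathrm{const}+M^{-2}B(z)$ for $z\in Q$.*

*(iii) $(B,S_0)$ and $(B+\psi,S)$ are $\vartheta$-valleys.*

*(iv) $\psi$ is odd in $z_2$.*

*Proof.* Place the squares on a grid of spacing $4/M$. Choose a smooth $b\ge0$, supported in $[-\frac23,\frac23]$, with $b(\pm\frac12)>0$. Choose a smooth embedded arc from $(-1,0)$ to $(1,0)$ which is the graph $z_2=b(z_1)$ for $|z_1|\ge\frac12$ and otherwise lies in $(-\frac12,\frac12)\times(0,1)$. We require that it meets each $Q_i$ exactly in the horizontal midline, traversed from left to right. It can return between the rows of squares.

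On a neighbourhood of the arc and the squares, choose smooth functions $u$, $v$ and $\lambda>0$ as follows. The function $v$ vanishes exactly on the arc, and $\nabla v\neq0$ there. The function $u$ has negative derivative along the arc. Finally,

$$(u,v,\lambda)(z)=(-z_1,\ z_2-b(z_1),\ 1)\quad\text{for }|z_1|\ge\tfrac12,$$

$$(u,v,\lambda)(c_i+z/M)=(u_i-M^{-2}z_1,\ z_2,\ M^{-2})\quad\text{for }z\in Q.$$

Suitable constants $u_i$ exist, because the squares use only $2NM^{-2}=1/32$ of the available drop $1$ of $u$. None of these choices depends on $K$.

For large $K$, the set $S=\{|v|\le\omega\}$ near the arc satisfies (i). Let $\phi$ be smooth, with $\phi=1$ on $[0,2]$ and $\phi=0$ on $[3,\infty)$. Put

$$h=u+K\lambda v^2-Kb(z_1)^2\phi(b(z_1)/\omega),$$

where the last term is included only for $|z_1|\ge\frac12$. It vanishes near $|z_1|=\frac12$. Since $b\ge0$ implies $b'^2\le Cb$, we have on $S$

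$$\nabla h=\nabla u+2K\lambda v\nabla v+O(K\omega^{3/2}).$$

As $K\to\infty$, $K\omega^{3/2}\to0$ and $K\omega\to\infty$. Moreover $\nabla u$ and $\nabla v$ are linearly independent along the arc. So $(h,S)$ and $(B,S_0)$ are $\vartheta$-valleys for large $K$.

It remains to extend $h-B$ from $S'=S\cup\bigcup Q_i$ to an odd function. On the symmetric set

$$Z=\{|z_1|\ge\tfrac12,\ b(z_1)\le2\omega,\ |z_2|\le\omega\}$$

we have $h-B=-2Kb(z_1)z_2$. Multiplying this expression by an even cutoff in $z_2$ gives an odd function $\psi_1$, with the required support, which agrees with $h-B$ on $Z$. For large $K$, the closure of $S'\setminus Z$ is a compact subset of $(-\frac34,\frac34)\times(0,1)$. Multiply $h-B-\psi_1$ by a cutoff which equals one on this compact set and is supported close to it. Extend the product oddly and add $\psi_1$. The resulting $\psi$ equals $h-B$ on $S'$. ■

By (iv), $B-\psi$ is the mirror image of $B+\psi$. Either sign of $\psi$ thus produces a valley, and we can choose the signs so as to obtain cancellation.

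### 5.2. Realizing one scale

Fix $\chi\in C_c^\infty((-1,1)^2)$, odd in $z_2$, with $\chi=1$ on all $Q_i$. For a large integer $d$ put

$$L=d^4,\qquad R_i=L^{-10}M^{-i}\quad(0\le i\le d),\qquad r=R_d,\qquad\tau=L^{-10}r^{m-3/2}. \tag{17}$$

From here on, constants may depend on $m,\Lambda,\vartheta,M$, but not on $d$ or $i$.

**Lemma 5.2** *Let $d$ be large, let $\|\eta\|_{C^2}\le L^{-8}$, and let $\gamma_a$ be the curves belonging to $\eta$. Let $r\le R\le R_0$, and let $a_\alpha+RQ$ be disjoint squares in $R_0Q$. Put $\psi_\alpha(z)=\psi(z)-\chi(z)\,\beta_\alpha\cdot z$, where $|\beta_\alpha|\le1$. Then there are signs $\varsigma_\alpha=\pm1$ and a function $\zeta\in C_c^\infty(\mathbf R^2)$ such that*

$$\|\nabla^l\zeta\|_\infty\le LR^{-l-1/2}\qquad(0\le l\le m+1). \tag{18}$$

*Moreover, with $\varphi(a)=\sum_\alpha\varsigma_\alpha\psi_\alpha((a-a_\alpha)/R)$, we have*

$$\Big|\int_I\nabla^l\zeta(\gamma_a)\,dt\Big|\le L^2R^{-l}, \tag{19}$$

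$$\Big|\int_0^{2\pi}\nabla^l\zeta(\gamma_a)\,dt-\nabla^l\varphi(a)\Big|\le Cd^{-3}R^{-l} \tag{20}$$

*for $l=1,2$, all $a\in R_0Q$ and all intervals $I\subset[0,2\pi]$.*

*Proof. Step 1: the building blocks.* Fourier inversion in polar coordinates gives the filtered backprojection formula

$$\psi_\alpha(z)=\int_0^{2\pi}\Psi_\alpha(t,z\cdot e(t))\,dt,\qquad\Psi_\alpha(t,s)=\frac1{8\pi^2}\int_{\mathbf R}|\lambda|\,\hat\psi_\alpha(\lambda e(t))\exp(\mathrm i\lambda s)\,d\lambda.$$

The function $\Psi_\alpha$ is real. Two integrations by parts show that it and each of its derivatives are $O((1+|s|)^{-2})$. Let $\tilde\Psi_\alpha$ be its product with a cutoff in $s/L$ which equals one for $|s|\le L$ and zero for $|s|\ge2L$.

Let $w_\alpha$ be the mollification of $w_\eta(a_\alpha)$ at scale $R$. By (11), $\|w_\alpha-w_\eta(a_\alpha)\|_{C^1}\le CL^{-8}R$. Define

$$\Theta_\alpha(x)=\arg(x-a_\alpha),\qquad s_\alpha(x)=\frac{|x-a_\alpha|-1-w_\alpha(\Theta_\alpha(x))}R,\qquad\zeta_\alpha=\tilde\Psi_\alpha(\Theta_\alpha,s_\alpha).$$

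Then $\zeta_\alpha$ is smooth and supported in the thin annulus $|s_\alpha|\le2L$. We have $|\nabla^l\zeta_\alpha|\le CR^{-l}$ for $l\le m+2$. For $l=1,2$,

$$R^l\nabla^l\zeta_\alpha=\partial_s^l\tilde\Psi_\alpha(\Theta_\alpha,s_\alpha)\,e(\Theta_\alpha)^{\otimes l}+O(L^{-8}), \tag{21}$$

with an error supported in the same annulus.

A point $x$ lies in at most $1/R$ of these annuli. Indeed, we may assume $\frac12\le|x|\le2$. The function

$$a\mapsto|x-a|-1-w_\eta(a)(\arg(x-a))$$

has gradient $-x/|x|+O(L^{-8})$ on $R_0Q$. It is $O(LR)$ on every square whose annulus contains $x$. These squares therefore have total area at most $CLRR_0\le R$. It follows that

$$\Big(\sum_\alpha|\nabla^l\zeta_\alpha(x)|^2\Big)^{1/2}\le CR^{-l-1/2}. \tag{22}$$

*Step 2: integrals along $\gamma_a$.* Fix $a\in R_0Q$ and put $z=z_\alpha=(a-a_\alpha)/R$. We expand the modulus and the argument of $Rz+(1+w_\eta(a)(t))e(t)$, using (11) and $R|z|\le3R_0$. This gives, in the $C^1$ norm with respect to $t$,

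$$\Theta_\alpha(\gamma_a(t))=t+O(R|z|),\qquad s_\alpha(\gamma_a(t))=z\cdot e(t)+O\big(L^{-8}(1+|z|)\big).$$

In particular, $\gamma_a(t)$ lies in the annulus for a set of parameters $t$ of measure at most $CL/(1+|z|)$. Hence

$$R^l\Big|\int_I\nabla^l\zeta_\alpha(\gamma_a)\,dt\Big|\le\frac{CL}{1+|z_\alpha|}. \tag{23}$$

We next claim that, for $l=1,2$,

$$R^l\int_0^{2\pi}\nabla^l\zeta_\alpha(\gamma_a)\,dt=\int_0^{2\pi}\partial_s^l\tilde\Psi_\alpha(t,z\cdot e(t))\,e(t)^{\otimes l}dt+O\Big(\frac{L^{-6}}{1+|z|}\Big).$$

For $|z|\le8L$ this follows from (21) by pointwise comparison. For $|z|>8L$, only the two arcs $|z\cdot e(t)|\le|z|/2$ contribute. On them we substitute the variable $t'$ defined by $z\cdot e(t')=s_\alpha(\gamma_a(t))$. Then $t'=t+O(L^{-8})$ in $C^1$, and the integrands are supported in sets of measure $O(L/|z|)$. This proves the claim.

With $\Psi_\alpha$ in place of $\tilde\Psi_\alpha$, the integral on the right equals $\nabla^l\psi_\alpha(z)$. The difference of the two integrands is $O(s^{-2})$ and vanishes for $|s|\le L$, where $s=z\cdot e(t)$. Therefore

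$$\Big|R^l\int_0^{2\pi}\nabla^l\zeta_\alpha(\gamma_a)\,dt-\nabla^l\psi_\alpha(z_\alpha)\Big|\le\frac C{L(1+|z_\alpha|)}. \tag{24}$$

The points $z_\alpha$ are $2$-separated, so $\sum_\alpha(1+|z_\alpha|)^{-2}\le C\log(1/r)\le Cd$.

*Step 3: the signs.* Put $\zeta=\sum\varsigma_\alpha\zeta_\alpha$ with independent uniform signs. By Hoeffding's inequality, $|\sum\varsigma_\alpha x_\alpha|>\lambda(\sum x_\alpha^2)^{1/2}$ has probability at most $2\exp(-\lambda^2/2)$.

For every choice of signs, the quantities estimated in (18)–(20) are Lipschitz in $x$, $a$ and the endpoints of $I$, with constant $\exp(Cd)$. It thus suffices to control their components on nets with $\exp(Cd)$ points. Take $\lambda=C_1\sqrt d$ with $C_1$ large, and apply the union bound together with (22)–(24). For some choice of signs, the three left hand sides are at most

$$C\sqrt d\,R^{-l-1/2},\qquad CdLR^{-l},\qquad CdL^{-1}R^{-l},$$

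respectively. Since $L=d^4$, the lemma follows. ■

### 5.3. Realizing all scales

**Lemma 5.3** *For all large $d$ there are $\eta\in C_c^\infty(\mathbf R^2)$ with*

$$\|\eta\|_{C^1}\le C\tau,\qquad\|\eta\|_{C^m}\le L^{-8}, \tag{25}$$

*and a strip $\Sigma\subset R_0Q$ joining the left and right edges of $R_0Q$, such that:*

*(i) $(f_\eta,\Sigma)$ is a $\vartheta$-valley, and $|\nabla f_\eta|\ge c\tau r$ on $\Sigma$.*

*(ii) In the part of $R_0Q$ where the first coordinate is at most $-\frac34R_0$, the strip agrees with $R_0S_0$, and $\nabla f_\eta(a)=\tau R_0[\nabla B(a/R_0)+O(d^{-2})]$.*

*(iii) Every path in $\Sigma$ from this part to the right end has length at least $2rN^d$.*

*Proof.* We construct functions $\eta_i$ and *cells* $a_\alpha+R_iQ$ of level $i$. We write $w_i=w_{\eta_i}$ and $f_i=f_{\eta_i}$. All estimates below are for $a\in R_0Q$.

The only cell of level $0$ is $R_0Q$. Let $\eta_0$ be $\frac\tau\pi(-R_0x_1+Kx_2^2)$, multiplied by a fixed cutoff which equals one for $|x|\le3$. Affine functions $\zeta$ satisfy $P_\zeta(a,0)=\pi\zeta(a)$. Hence, for $\|w\|_X\le C\tau$,

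$$P_{\nabla^l\eta_0}(a,w)=\tau R_0^{2-l}\nabla^lB(a/R_0)+O(\tau^2),\qquad l=1,2. \tag{26}$$

Given $\eta_i$ and the cells of level $i$, put

$$\beta_\alpha=\frac{\nabla f_i(a_\alpha)}{\tau R_i}-\nabla B(0).$$

We shall check inductively that $\beta_\alpha=O(d^{-2})$. At level $0$ this follows from (13) and (26). If $i<d$, apply Lemma 5.2 to $\eta_i$ with $R=R_i$, and define

$$\zeta_i=\tau R_i^2\zeta,\qquad\varphi_i=\tau R_i^2\varphi,\qquad\eta_{i+1}=\eta_i+\zeta_i.$$

The children of the cell $\alpha$ are the images under $z\mapsto a_\alpha+R_iz$ of $Q_1,\dots,Q_N$ if $\varsigma_\alpha=1$, and of their mirror images if $\varsigma_\alpha=-1$. They are the cells of level $i+1$.

By (18),

$$\|\nabla^l\zeta_i\|_\infty\le\tau LR_i^{3/2-l}. \tag{27}$$

Summing geometric series and using (17), we see that every $\eta_i$ satisfies (25).

*Effect on the reduced function.* Suppose that the construction has reached level $k$, and let $i<k$. By (12), (14), (19) and (27), $\|w_{i+1}(a)-w_i(a)\|_X\le C\tau L^2R_i$. By summation, the same bound holds for $w_k(a)-w_i(a)$.

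Note that $\tau R_i^{-1/2}\le L^{-10}$, because $m\ge2$. For $l=1,2$, replacing $w_i$ by $w_k$ therefore changes $\nabla^l\zeta_i(\gamma_a(t))$ by at most

$$C\tau LR_i^{1/2-l}\cdot\tau L^2R_i\le CL^{-7}\tau R_i^{2-l}. \tag{28}$$

In $P_{\nabla^l\zeta_i}(a,w_k(a))$ the line element is $(1+O(\tau))\,dt$. Replacing it by $dt$ costs $O(L^{-9}\tau R_i^{2-l})$. By the divergence theorem, the area term is $O(\|\nabla^{l-1}\zeta_i\|_\infty)=O(L^{-4}\tau R_i^{2-l})$. Thus (20) gives

$$P_{\nabla^l\zeta_i}(a,w_k(a))=\nabla^l\varphi_i(a)+O(d^{-3}\tau R_i^{2-l}),\qquad l=1,2. \tag{29}$$

From (14), (19) and (28) we obtain $\|\partial_wP_{\nabla\eta_k}(a,w_k(a))\|_{Y^*}\le Cd\tau L^2$. By (11), $\|D_aw_k\|_X\le CL^{-8}$. Now (13), (26) and (29) yield

$$\nabla^2f_k=\tau\nabla^2B+\sum_{i<k}\nabla^2\varphi_i+O(\tau d^{-2}). \tag{30}$$

Since $P_{\nabla\eta_i}$ has Lipschitz constant $CL^{-8}$ with respect to $w$, we also get

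$$\nabla f_{i+1}=\nabla f_i+\nabla\varphi_i+O(\tau R_id^{-3}). \tag{31}$$

*Closing the induction.* By Lemma 5.1(ii) and the choice of $\chi$, the function $\varphi_i$ is affine on each cell of level $i+1$. So the sum in (30) vanishes on the cells of level $k$. On such a cell, with $z=(a-a_\alpha)/R_k$, integration gives

$$\nabla f_k(a)=\tau R_k\big[\nabla B(z)+\beta_\alpha+O(d^{-2})\big]. \tag{32}$$

If $k<d$, then (31) for the next step implies

$$\nabla f_{k+1}(a)=\tau R_k\Big[\nabla(B+\varsigma_\alpha\psi)(z)+\nabla\big((1-\varsigma_\alpha\chi(z))\,\beta_\alpha\cdot z\big)+O(d^{-2})\Big]. \tag{33}$$

On the children, $\varsigma_\alpha\chi=1$, and the middle term vanishes. At their centres the first term equals $M^{-1}\nabla B(0)$. Hence their vectors $\beta$ are $O(d^{-2})$. The constant does not grow with $k$, since only the bound $|\beta_\alpha|\le1$ was used at earlier levels. This closes the induction.

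*The strip.* Put $\eta=\eta_d$. Consider a cell of level $k<d$ with its children removed. There all $\varphi_i$ with $i>k$ vanish. So (31) and (33) give

$$\nabla f_\eta(a)=\tau R_k\big[\nabla(B+\varsigma_\alpha\psi)(z)+O(d^{-2})\big].$$

On the cells of level $d$ we have (32).

Start with the strip $R_0S_0$. Successively, in each cell of level $0,\dots,d-1$, replace the straight piece by the scaled copy of $S$ or of its mirror image, according to $\varsigma_\alpha$. By Lemma 5.1(i), the result is a strip $\Sigma$. The gradient formulas and Lemma 5.1(iii) prove (i) and (ii). Each of the $N^d$ cells of level $d$ contains a straight piece of $\Sigma$ of length $2r$. Every path in (iii) must traverse all these pieces. ■

## 6. The lower bound

**Theorem 6.1** *Let $m\ge2$, $\nu=-1$, $\Lambda\ge8$ and $0<p<p_m$. For every sufficiently small $\varepsilon>0$ there is $g_\varepsilon\in C^\infty(\mathbf R^2)$, with $\|g_\varepsilon-1\|_{C^m}\to0$ as $\varepsilon\to0$, which has the following property. For every $\Lambda$-regular descent method for (1) with $g=g_\varepsilon$, there is an initial circle whose iterates are all defined and satisfy*

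$$\Gamma_k\subset\{|x|<2\},\qquad\sigma(\Gamma_k)>\varepsilon\qquad\text{for all }k\le\varepsilon^{-p}.$$

*Proof.* Take $\vartheta$ and $T$ from Lemma 4.2. Since $p<p_m$, we can choose a multiple $M$ of $8$ with

$$M^{m+1/2}/64^2>M^{p(m-1/2)}. \tag{34}$$

For large $d$, take $\eta$ and $\Sigma$ from Lemma 5.3, and put $g=1+\eta$. Apply Lemma 4.2 with $\delta=C\tau$ and $a_*=(-\frac78R_0,0)$.

We have $\sqrt\tau=o(R_0)$ as $d\to\infty$. So the points $a_k$ with $k\le k_0$ lie in the interior of the initial straight part of $\Sigma$. By (15) and Lemma 5.3(i), $\sigma_k\ge c\tau r$ whenever $a_k\in\Sigma$. Since $\sigma_k\to0$, the index $k_0$ is finite, and the polygon of Lemma 4.2(ii) must reach the boundary of $\Sigma$.

The first boundary point it reaches is not on a side, because $(f_\eta,\Sigma)$ is a $\vartheta$-valley. It is not on the left end either, because by Lemma 5.3(ii) the function $f_\eta$ exceeds $f_\eta(a_{k_0})$ there. Hence the polygon runs through $\Sigma$ to the right end.

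Let $a_{k_1}$ be the final vertex of the edge on which this happens. All earlier vertices lie in $\Sigma$. By Lemma 4.2 and (15), for all $k\le k_1$ we have $\Gamma_k\subset\{|x|<2\}$ and

$$\sigma_k\ge\varepsilon_d:=c\tau r.$$

By Lemma 5.3(iii) and the Cauchy–Schwarz inequality,

$$2rN^d\le\sum_{k<k_1}|a_{k+1}-a_k|\le C\sum_{k<k_1}\sigma_k\le C\sqrt{k_1\tau}.$$

Inserting (17) and $N=M^2/64$, we find

$$\varepsilon_d=M^{-(m-1/2)d+o(d)},\qquad k_1\ge\frac{c\,r^2N^{2d}}\tau=\big(M^{m+1/2}/64^2\big)^{d+o(d)}.$$

By (34), $k_1\ge\varepsilon_{d+1}^{-p}$ for large $d$. Given a small $\varepsilon$, choose $d$ with $\varepsilon_{d+1}\le\varepsilon<\varepsilon_d$, and let $g_\varepsilon$ be the corresponding $g$. It does not depend on the method, and (25) gives $\|g_\varepsilon-1\|_{C^m}\to0$. ■

**Remark 6.1** For large $\Lambda$, regular methods exist by Example 4.1, and their iterates satisfy (3). Hence Theorem 3.1 is false for every $p<p_m$. The worst-case exponent of the framework is exactly $5/3$ for $C^2$ edge detectors and $7/5$ for $C^3$ edge detectors, and it tends to $1$ as $m\to\infty$. We do not decide the endpoint case $p=p_m$.

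**Remark 6.2** Theorem 6.1 is a worst-case statement. The edge detector depends on $\varepsilon$. The initial radius depends on the method and lies on the threshold between collapse and inflation. Continuity of the method is used only to find this radius, so discontinuous step size rules are covered by the upper bound alone. Both theorems concern a single planar contour and an edge detector bounded away from zero.
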